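\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tht}{\theta_{\mathrm t}}
\newcommand{\thr}{\theta_{\mathrm r}}

\begin{document}

\title{Two Thresholds Are Nearly Enough: Sharp Limits on Age-Aware Power Control over Memoryless Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that pays for both sensing and transmission must trade energy against Age-of-Information (AoI). At a fixed transmit power, a policy with two thresholds is known to be optimal. This paper determines how much can be gained by also adapting the link to the age. We minimize a weighted sum of average AoI and average energy, with independent and identically distributed slots and immediate error-free feedback. In each slot the sensor first decides whether to sense, and may then use any form of channel training and power control. We prove that an explicit two-thresholds policy with one fixed, possibly randomized, transmission mode is within a factor $\rho\approx1.243$ of the best adaptive policy. This holds for every fading law, every sensing energy and every weight. Without randomization the factor is $\rho_1\approx1.432$. Both constants are characterized exactly and cannot be improved. We then allow arbitrary per-packet protocols, including hybrid ARQ, rate adaptation and random service times, provided that packets are handled one at a time and see independent channels. A sleep threshold and one fixed randomized protocol are within a factor $3/2$ of optimal. The best constant for this larger class is shown to lie between $1.32$ and $3/2$.
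\end{abstract}

\begin{IEEEkeywords}
Age-of-information, energy-age tradeoff, power control, threshold policy, approximation ratio
\end{IEEEkeywords}

\section{Introduction}
Remote monitoring requires fresh data from sensors that have little energy to spend. Freshness is commonly measured by the \emph{age-of-information} (AoI), the time since the newest delivered sample was taken~\cite{kaul}. Sensing and transmitting more often lowers the age but drains the battery, so the two must be balanced.

Gong, Zhu, Chen and Ma~\cite{gong} found the optimal balance on an erasure link with a fixed transmit power. The sensor sleeps until the AoI at the receiver (AoIR) reaches one threshold. It then transmits in every slot, and takes a new sample whenever the AoI at the transmitter (AoIT) has reached a second threshold. They left channel training, power control and rate adaptation, together with channel correlation, for future work.

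These mechanisms change the nature of the problem. A sensor can now make cheap and unreliable attempts while the receiver is fresh, and pay for reliable ones as it becomes stale. A policy becomes a table that assigns a link configuration to each pair of ages, and the table must be recomputed for each channel. This raises a basic design question: \emph{how much is lost if the age is used only to decide when to wake and when to sense?}

We answer this question with constants that do not depend on the link. For power control and training over independent slots, we find the worst-case loss exactly. For general packet protocols, we determine it to within $14\%$.

\subsection{Related Work}
Waiting until the age crosses a threshold was shown to be optimal for a given service law in~\cite{yates,sun}, and for an erasure link with a transmission budget in~\cite{ceran}. Sensing energy was combined with truncated retransmission in~\cite{gong18}. The closest work to ours is~\cite{gong}, whose cost formula is our starting point. Recently, Banerjee and Ulukus~\cite{banerjee} imposed separate constraints on the sensing and transmission rates. They proved that mixtures of two-thresholds policies are optimal, and gave simpler policies with approximation factors $4$ and $2$. In~\cite{gong,banerjee}, every transmission has the same success probability.

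Age-dependent link control has been studied one mechanism at a time. Power control is treated through constrained Markov decision processes in~\cite{huang,tang}, and rate selection in~\cite{yaorate}. A fixed preemption deadline is combined with threshold waiting in~\cite{arafa}, while sampling and preemption are jointly optimized in~\cite{li}. Channels with memory, which we do not cover, are considered in~\cite{yao}. These works find good or optimal policies for a given link. To our knowledge, none of them bounds the gain of age-dependent link control uniformly over links.

Comparisons of static and dynamic control are known in other settings, such as processor speed scaling~\cite{wierman} and pricing~\cite{besbes}. Our proofs use two established ideas. One is level crossing~\cite{brill}, which is closely related to the sample-path analysis of the age distribution in~\cite{inoue}. The other is to derive a global guarantee from first-order optimality within a restricted policy class, as in~\cite{kakade}.

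\subsection{Main Results}
The cost throughout is average AoIR plus weighted average energy, and feedback is immediate and error-free. The first three results assume independent and identically distributed (i.i.d.) slots, with the sensing decision made before the channel of the current slot is observed.
\begin{itemize}
\item We give an explicit two-thresholds policy for an arbitrary set of transmission modes. Its sensing threshold does not depend on the channel, and its mode minimizes a closed-form expression.
\item We prove that its cost is at most $\rho\approx1.243$ times the optimum if the mode may be randomized, and at most $\rho_1\approx1.432$ times the optimum otherwise. In the first case, age-aware power control and training together save less than $20\%$ of the cost.
\item We show that neither constant can be lowered, even if the mode and both thresholds are optimized. The worst links offer a free unreliable mode and a costly reliable one.
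\item For arbitrary protocols that handle one packet at a time, with independent channels across packets, we prove a factor $3/2$. We do not determine the sharp constant for this class, but show that it exceeds $1.32$.
\end{itemize}

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:policy} constructs the policy, Sec.~\ref{sec:lower} bounds the cost of every adaptive policy, and Sec.~\ref{sec:sharp} derives the sharp constants. General protocols are treated in Sec.~\ref{sec:general}. Sec.~\ref{sec:num} gives numerical values and Sec.~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
Time is slotted, and the sensor stores its latest sample. At the start of a slot it may take a new sample, which takes no time and costs energy $E_{\mathrm s}\ge0$. It then selects a transmission mode, and learns at the end of the slot whether the stored packet was delivered.

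\subsection{Transmission Modes}
\begin{definition}
A \emph{mode} is a pair $u=(q,E)$. Given the past, a slot in mode $u$ delivers the stored packet with probability $q$ and consumes mean energy $E$. The \emph{menu} $\mathcal M\subset[0,1]\times[0,\infty)$ is the set of available modes. It is closed, and contains the sleep mode $(0,0)$ and some mode with $q>0$.
\end{definition}

For example, let the channel gain $g$ be i.i.d.\ over slots, and let decoding succeed with probability $f(gP)$ at power $P$. Each power gives the mode $(\EE f(gP),P)$. If a pilot of energy $E_{\mathrm p}$ reveals $g$, each power map $P(\cdot)$ gives the mode $(\EE f(gP(g)),E_{\mathrm p}+\EE P(g))$. Noisy training, circuit power and a choice of radios fit in the same way. Allowing a mode to be drawn at random corresponds to a \emph{convex} menu.

\subsection{Energy-Age Tradeoff Problem}
Let $a_n\ge1$ be the AoIR at the start of slot $n$. Let $i_n$ be the age of the stored packet just after the sensing decision. Thus $i_n=0$ if the sensor senses and $i_n=i_{n-1}+1$ otherwise. We have $i_n\le a_n$ and
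\begin{align}
a_{n+1}=\begin{cases}i_n+1,&\text{if slot $n$ delivers the packet},\\ a_n+1,&\text{otherwise}.\end{cases}\label{eq:dyn}
\end{align}
A policy may be randomized and may use the whole history. If it selects the mode $(q_n,E_n)$ in slot $n$, its cost is, as in~\cite{gong},
\begin{align}
J=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\EE\Big[a_n+\frac12+\omega\big(E_{\mathrm s}\mathbf 1\{i_n=0\}+E_n\big)\Big],\qquad\omega>0.
\end{align}
Let $J^*$ be the infimum over all policies. We write $y^+=\max\{y,0\}$ and $\kappa=\omega E_{\mathrm s}$. For a mode with $q>0$, we use the coordinates
\begin{align}
x=\frac1q-\frac12,\qquad k=\frac{\omega E}{q}.\label{eq:xk}
\end{align}
They measure the time and the weighted transmit energy needed for one delivery.

\subsection{Two-Thresholds Policies}
\begin{definition}
A \emph{two-thresholds policy} consists of one mode $u\in\mathcal M$ with $q>0$ and integers $1\le\tht\le\thr$. It sleeps while $a_n<\thr$. Otherwise it transmits in mode $u$, and senses first if the stored packet has age at least $\tht$. The infimum of the cost over these policies is $J_2$.
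\end{definition}

Put $m=\tht$ and $F=m(1-q)^m/(1-(1-q)^m)$. By \cite[Theorem~1]{gong}, written in our notation, the cost of this policy is
\begin{align}
J=\frac1q+\frac{\thr^2+Fm+2k+2\kappa(F+m)/m}{2(\thr+F)}.\label{eq:cost}
\end{align}
The formula also holds for $q=1$, where the schedule is periodic. Of the $1/q$ transmissions per delivery, on average $F$ are spent on discarded packets. The number spent on the delivered packet has a nonincreasing probability mass function on $\{1,\dots,m\}$. Hence
\begin{align}
\frac1q-\frac{m+1}2\le F\le\frac1q.\label{eq:F}
\end{align}

\textbf{Remark 1.} By \cite[Theorem~2]{gong}, two thresholds are optimal once the erasure probability and the transmit energy are fixed. The ratio $J_2/J^*$ therefore measures the benefit of letting the mode depend on the history.

\section{An Explicit Two-Thresholds Policy}\label{sec:policy}
Define
\begin{align}
\sigma=\sigma(\kappa)=\min_{m\in\{1,2,\dots\}}\Big(\frac{m-1}2+\frac\kappa m\Big).\label{eq:sigma}
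\end{align}
The minimum is attained by any $m$ with $m(m-1)\le2\kappa\le m(m+1)$. For a mode with $q>0$, let
\begin{align}
B(u)=\frac\sigma2+\sqrt{2k+\Big(x+\frac\sigma2\Big)^2},\qquad B^*=\min_{u\in\mathcal M,\ q>0}B(u).\label{eq:B}
\end{align}
This minimum exists because $\mathcal M$ is closed and $B(u)\to\infty$ as $q\to0$ or $E\to\infty$.

\begin{proposition}\label{prop:upper}
Fix a mode $u$ with $q>0$. Let $\tht$ be a positive integer with $\tht(\tht-1)\le2\kappa\le\tht(\tht+1)$. Among the integers not smaller than $\tht$, let $\thr$ be closest to $1+B(u)-1/q$. Then the two-thresholds policy $(u,\tht,\thr)$ has cost at most $1+B(u)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{A Lower Bound for Adaptive Policies}\label{sec:lower}
We compare the actual link with an ideal one, on which a success probability $q_0$ is free and any excess is bought at a constant price. Counting how often each age level is crossed gives the following linear constraints.

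\begin{lemma}\label{lem:cross}
Let $\gamma>0$ and $0<q_0\le1$, and suppose that every mode satisfies $\omega E\ge(\gamma/q_0)(q-q_0)^+$. For every policy of finite cost $J$, there are a probability distribution $\pi_0\ge\pi_1\ge\cdots$ and nonnegative numbers $r,G_0,G_1,\dots$, with $G_0=0$, such that
\begin{align}
G_j&\ge(1-q_0)(G_{j-1}+\pi_{j-1})-r,\qquad j\ge1,\label{eq:cross}\\
J&\ge\frac32+\sum_{j\ge0}j\pi_j+\kappa\pi_0+\sum_{j\ge1}G_j+\frac{\gamma r}{q_0}.\label{eq:crosscost}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cross}.
\end{proof}

Let
\begin{align}
\Lambda(t)=-\ln(1-t)-t,\qquad t<1.
\end{align}
This function is nonnegative, and increases from $0$ to $\infty$ on $[0,1)$. A suitable weighted sum of \eqref{eq:cross} yields a bound that is linear in $\sigma$.

\begin{proposition}\label{prop:lower}
Let $\gamma>0$ and $x_0\ge1/2$, and suppose that every mode with $q>0$ satisfies
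\begin{align}
k\ge\gamma(x_0-x).\label{eq:line}
\end{align}
Put $K=\gamma/x_0$. If $t\in(0,1)$ and $v=t^2/(2K)$ satisfy
\begin{align}
\Lambda(t)\le K,\qquad t+v^2\le1,\label{eq:cond}
\end{align}
then
\begin{align}
J^*\ge1+tx_0+\sigma\sqrt{1-v}.\label{eq:lower}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{The Sharp Approximation Ratios}\label{sec:sharp}
Let $t_1\in(0,1)$ solve $\Lambda(t_1)=1/2$, and define
\begin{align}
\rho=\max_{0<t<1,\ \Lambda(t)\le1}\frac{\sqrt{\Lambda(t)(2-\Lambda(t))}}{t}\approx1.2428,\qquad\rho_1=\frac1{t_1}\approx1.4321.\label{eq:rho}
\end{align}
The proof below needs only two numerical facts. Taking $t=3/4$ shows that $\rho^2>3/2$, and $\Lambda(0.7)>1/2$ shows that $t_1<0.7$.

\begin{theorem}\label{thm:main}
In the model of Sec.~\ref{sec:model}, for every $E_{\mathrm s}\ge0$, every $\omega>0$ and every convex menu,
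\begin{align}
J^*\le J_2\le1+B^*\le1+\rho\,(J^*-1).\label{eq:main}
\end{align}
For an arbitrary menu, \eqref{eq:main} holds with $\rho_1$ in place of $\rho$. In particular, the policy of Proposition~\ref{prop:upper}, with a mode that minimizes $B$, has cost at most $\rho J^*$ and $\rho_1J^*$, respectively.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper}, only the last inequality needs proof.

Suppose that $\mathcal M$ is convex. The map \eqref{eq:xk} takes segments to segments, so the set of pairs $(x,k)$ is convex. Let $(x^*,k^*)$ attain $B^*$, and put
\[
\gamma=x^*+\sigma/2,\qquad x_0=x^*+k^*/\gamma,\qquad K=\gamma/x_0.
\]
The first-order condition for minimizing $2k+(x+\sigma/2)^2$ is exactly \eqref{eq:line}. Moreover,
\begin{align}
B^*=\frac\sigma2+\sqrt{2\gamma x_0-\gamma^2+\gamma\sigma}.\label{eq:Bline}
\end{align}

\emph{Case 1: $K\le1$.} Let $D=\sqrt{K(2-K)}$, so that $2\gamma x_0-\gamma^2=x_0^2D^2$ and $D\ge\sqrt K$. By concavity of the square root,
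\begin{align}
B^*\le x_0D+\frac\sigma2\Big(1+\frac KD\Big)\le x_0D+\sigma\frac{1+\sqrt K}2\le x_0D+\sigma\sqrt{\frac{1+K}2}.\label{eq:case1}
\end{align}
Take $t=D/\rho$, which gives $v=(2-K)/(2\rho^2)<2/3$. If $\Lambda(t')=K$ with $t'>0$, then $\rho\ge D/t'$ by \eqref{eq:rho}. Thus $t\le t'$ and $\Lambda(t)\le K$. Next, $K=2-2\rho^2v\le2-3v$, so
\[
t^2=2Kv\le4v-6v^2=(1-v^2)^2-(1-2v)^2-v^4\le(1-v^2)^2.
\]
Hence \eqref{eq:cond} holds. Finally, $\rho^2(1-v)=\rho^2-1+K/2\ge(1+K)/2$. Comparing \eqref{eq:lower} with \eqref{eq:case1} gives $B^*\le\rho(J^*-1)$.

\emph{Case 2: $K>1$.} Applying $\sqrt y\le(y+\gamma^2)/(2\gamma)$ in \eqref{eq:Bline} gives $B^*\le x_0+\sigma$. Take $t=1/\rho$. Evaluating \eqref{eq:rho} at the point where $\Lambda=1$ shows that $\Lambda(t)\le1<K$. Also $v\le1/(2\rho^2)<1/3$, so $t+v^2<\sqrt{2/3}+1/9<1$. Since $\rho^2(1-v)\ge\rho^2-1/2>1$, \eqref{eq:lower} gives $\rho(J^*-1)\ge x_0+\sigma\ge B^*$.

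Now let $\mathcal M$ be arbitrary, and put $\gamma=B^*/2$ and $x_0=B^*-\sigma\ge1/2$. The inequality $B(u)\ge B^*$ reads $2k\ge(x_0-x)(B^*+x)$. Together with $k\ge0$, this implies \eqref{eq:line}. Here $K\ge1/2$, so the choice $t=t_1$ gives $\Lambda(t)\le K$ and $v\le t_1^2<1/2$. Thus $t+v^2<1$ and $\sqrt{1-v}>t_1$. By \eqref{eq:lower}, $J^*-1\ge t_1(x_0+\sigma)=B^*/\rho_1$.
\end{proof}

The proof identifies the unfavorable links. They lie on the line \eqref{eq:line}, with a free mode at one end and a reliable mode at the other. On such links the bounds are approached.

\begin{theorem}\label{thm:sharp}
For every fixed $E_{\mathrm s}\ge0$ and $\omega>0$, the supremum of $J_2/J^*$ equals $\rho$ over convex menus and $\rho_1$ over all menus.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

As the constants do not depend on $\omega$, they apply to the entire tradeoff curve.

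\begin{corollary}
Let the menu be convex, and let some policy have finite average AoIR $\bar\Delta$ and average energy $\bar E$. For every $\varepsilon>0$, time sharing among two-thresholds policies attains average AoIR at most $\rho\bar\Delta+\varepsilon$ and average energy at most $\rho\bar E+\varepsilon$. For an arbitrary menu, the same holds with $\rho_1$.
\end{corollary}
\begin{proof}
Let $\mathcal C$ be the closed convex hull of the points that are componentwise at least the age-energy pair of some two-thresholds policy. If $\rho(\bar\Delta,\bar E)\notin\mathcal C$, a line with a nonnegative normal strictly separates this point from $\mathcal C$. Since $\mathcal C$ lies in the nonnegative quadrant, the normal can be perturbed and scaled to $(1,\omega)$ with $\omega>0$. Then $J_2>\rho(\bar\Delta+\omega\bar E)\ge\rho J^*$, contradicting Theorem~\ref{thm:main}. The argument for $\rho_1$ is identical.
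\end{proof}

\section{Hybrid ARQ and Rate Adaptation}\label{sec:general}
With hybrid ARQ or a variable data rate, progress on a packet accumulates over time, and a slot is no longer described by a pair $(q,E)$. We therefore describe the treatment of a whole packet. In this section time is continuous.

\begin{definition}
A \emph{protocol} is the law of a triple $(X,I,E)$, with $X,E\ge0$ and $I\in\{0,1\}$. A run of the protocol starts by taking a sample, lasts for time $X$, and consumes energy $E$, including sensing. If $I=1$, the sample is delivered at the end of the run and the AoIR becomes $X$. If $I=0$, it is discarded.
\end{definition}

A link is any family of protocols with $\EE X>0$, $\EE X^2<\infty$ and $\EE E<\infty$, at least one of which has $\EE I>0$. Runs do not overlap. Given the chosen protocol, the outcome of a run is independent of the past, and is known when the run ends. A protocol may specify powers, rates, pilots, combining and a rule for giving up. The AoIR at the start of a run is known, so adapting any of these to the AoIR amounts to choosing a protocol.

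Before each run, a policy uses the history to choose a sleep time of finite mean and a protocol. Let $T_n$ be the end of the $n$th run and $E_n$ its energy. We require $\EE T_n<\infty$ and $\EE T_n\to\infty$, and use the usual semi-Markov criterion
\begin{align}
J=\limsup_{n\to\infty}\frac{\EE\big[\int_0^{T_n}\Delta_R(t)\,dt+\omega\sum_{l\le n}E_l\big]}{\EE T_n},
\end{align}
where $\Delta_R$ is the AoIR. Again $J^*$ denotes the infimum.

A \emph{static policy} has a threshold $\thr\ge0$ and a finitely supported distribution over protocols. After each delivery it sleeps until the AoIR is at least $\thr$. It then runs independently drawn protocols back to back until one succeeds. The rule for giving up inside the protocol plays the role of $\tht$. Let $J_{\mathrm{st}}$ be the infimum of the cost over static policies.

First-order optimality again gives one linear inequality for all protocols.

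\begin{lemma}\label{lem:first}
There are $\hat J\ge J_{\mathrm{st}}$ and $\theta,\gamma\ge0$, with $\hat J-\theta\le\theta+\gamma\le\hat J$, such that every protocol satisfies
\begin{align}
\omega\,\EE E\ge\EE\Big[I\big(H-\psi(X)\big)-\gamma X-\frac{X^2}2\Big],\label{eq:first}
\end{align}
where $H=(\hat J-\theta)(\theta+\gamma)+\theta^2/2$ and $\psi(y)=\int_0^y(\theta-s)^+ds$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

We combine \eqref{eq:first} with the trivial bound $\EE E\ge0$, giving the former more weight as the age grows.

\begin{theorem}\label{thm:general}
Every link in the model of this section satisfies $J_{\mathrm{st}}\le\frac32J^*$. Some link with three protocols satisfies $J_{\mathrm{st}}>1.32\,J^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\textbf{Remark 2.} A static policy may vary its power within a packet, whereas a two-thresholds policy uses the same mode in every transmission. Thus Theorem~\ref{thm:general} covers more links, while Theorem~\ref{thm:main} gives a smaller constant with a simpler policy.

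\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the formulas above. Table~\ref{tab} concerns the links of Appendix~\ref{app:sharp}, whose reliable mode has normalized price $K=\Lambda(t)$. It lists the limiting lower bounds on $J_2/J^*$ obtained there. They peak at an intermediate price. At that price an adaptive sensor usually succeeds for free, and keeps the reliable mode for long runs of failures.

\begin{table}[h]
\centering
\caption{Limiting lower bounds on $J_2/J^*$ for the extremal family}\label{tab}
\begin{tabular}{l|cccccc}
\hline
$t$ & 0.300 & 0.500 & 0.600 & 0.698 & 0.733 & 0.800\\
$K$ & 0.057 & 0.193 & 0.316 & 0.499 & 0.588 & 0.809\\
\hline
Randomized mode & 1.106 & 1.182 & 1.216 & 1.240 & \textbf{1.243} & 1.227\\
Deterministic mode & 1.122 & 1.243 & 1.326 & \textbf{1.432} & 1.364 & 1.250\\
\hline
\end{tabular}
\end{table}

On a particular link the explicit policy can do much better than its guarantee. Consider the example of~\cite{gong} with $q=0.8$, $E=E_{\mathrm s}=1$ and $\omega=15$. Proposition~\ref{prop:upper} allows $(\tht,\thr)=(5,9)$, which has cost $9.50$. The optimal thresholds $(3,8)$ reported there have cost $9.46$.

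\section{Conclusion}\label{sec:concl}
The two-thresholds structure remains close to optimal when the link can be controlled. With i.i.d.\ slots and sensing decided before training, its worst-case ratio is exactly $\rho\approx1.243$ for a randomized mode and $\rho_1\approx1.432$ for a deterministic one, whatever the sensing energy. For general protocols with independent packets, the worst-case ratio of static policies lies between $1.32$ and $3/2$. Closing this interval remains open. Our results also do not cover channel memory across packets, delayed feedback or nonlinear age penalties.

\appendix

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Let $m=\tht$, $s=\sigma+1/2=m/2+\kappa/m$ and $\delta=m-s$. The choice of $m$ gives $|\delta|\le1/2$. Substituting $2\kappa/m=2s-m$ in \eqref{eq:cost}, we get
\[
J=1+x+\sigma+\frac{2k+(\thr-s)^2-\delta^2}{2(\thr+F)}.
\]
Let $\zeta=B(u)-x-\sigma\ge0$, so that $2k=\zeta(\zeta+2x+\sigma)$. The claim $J\le1+B(u)$ is then equivalent to
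\[
(\thr-s-\zeta)^2\le\delta^2+\zeta(2s+2F-2x-\sigma).
\]
By \eqref{eq:F}, $F\ge x-m/2$, so the last bracket is at least $1/2-\delta$. It suffices to show that
\begin{align}
(\thr-s-\zeta)^2\le\delta^2+\zeta(1/2-\delta).\label{eq:round}
\end{align}
The threshold $\thr$ is an integer not smaller than $m$ that is closest to $s+\zeta=m+\zeta-\delta$. If $\zeta-\delta\le1/2$, the left side of \eqref{eq:round} is $(\zeta-\delta)^2=\delta^2+\zeta(\zeta-2\delta)$, and \eqref{eq:round} follows. Otherwise the left side is at most $1/4$, while the right side is at least $\delta^2+(1/2+\delta)(1/2-\delta)=1/4$.

\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}
Choose a sequence of horizons along which the time averages of
\[
\Pr(i_n=j),\qquad\Pr(i_n<j<a_{n+1}),\qquad\EE(q_n-q_0)^+
\]
converge for every $j\ge0$. Call the limits $\pi_j$, $G_j$ and $r$. Clearly $G_0=0$. Since $i_n\le a_n$ and the cost is finite, the averaged laws of $i_n$ are tight, so $\sum_j\pi_j=1$. The event $i_{n+1}=j+1$ implies $i_n=j$, so $\pi_{j+1}\le\pi_j$.

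We have $a_{n+1}=1+i_n+\sum_{j\ge1}\mathbf 1\{i_n<j<a_{n+1}\}$. Fatou's lemma and the assumed bound on the energy give \eqref{eq:crosscost}.

By \eqref{eq:dyn}, the event $i_n<j<a_{n+1}$ occurs exactly when $i_n<j\le a_n$ and slot $n$ makes no delivery. As $1-q_n\ge1-q_0-(q_n-q_0)^+$,
\[
\Pr(i_n<j<a_{n+1})\ge(1-q_0)\Pr(i_n<j\le a_n)-\EE(q_n-q_0)^+.
\]
Using $i_n\le a_n$ and $i_{n-1}<a_n$, we also have
\begin{align*}
\Pr(i_n<j\le a_n)&=\Pr(a_n>j-1)-\Pr(i_n\ge j)\\
&=\Pr(i_{n-1}<j-1<a_n)+\Pr(i_{n-1}\ge j-1)-\Pr(i_n\ge j).
\end{align*}
The time average of the last line tends to $G_{j-1}+\pi_{j-1}$. This proves \eqref{eq:cross}.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Put $q_0=1/(x_0+1/2)$. Multiplying \eqref{eq:line} by $q$ gives $\omega E\ge(\gamma/q_0)(q-q_0)$, which also holds for $q=0$. Since $E\ge0$, Lemma~\ref{lem:cross} applies. Fix a policy of finite cost $J$, and let $\lambda=tx_0$.

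\emph{Step 1: The sensing terms.} A nonincreasing distribution is a mixture of uniform distributions on sets $\{0,\dots,m-1\}$. Hence, for $0<b\le1$,
\begin{align}
b\sum_jj\pi_j+\kappa\pi_0\ge b\,\sigma(\kappa/b)\ge\sqrt b\,\sigma(\kappa).\label{eq:sense}
\end{align}
The second inequality is trivial for $\kappa=0$. Otherwise it holds because $\sigma(\kappa)/\sqrt\kappa$ is continuous and nondecreasing. Indeed, where $m$ attains \eqref{eq:sigma}, this ratio equals $(m-1)/(2\sqrt\kappa)+\sqrt\kappa/m$, which is nondecreasing for $2\kappa\ge m(m-1)$.

Taking $b=1$ and using \eqref{eq:crosscost} gives $J\ge3/2+\sigma$. This proves the claim if $\lambda\le1/2$. From now on let $\lambda>1/2$, and put
\[
p_0=1-q_0,\qquad z=p_0/q_0=x_0-1/2>0.
\]

\emph{Step 2: The multipliers.} For $U_0\in[\lambda-1/2,z)$, define $U_{j+1}=U_j/p_0-1$ and $W_j=U_j^+$. Then $U_j=z-(z-U_0)p_0^{-j}$ is concave in $j$ and decreases to $-\infty$. We claim that $U_0$ can be chosen so that
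\begin{align}
\sum_{j\ge0}W_j=\gamma z.\label{eq:mass}
\end{align}
Let $\Phi(y)=x_0^2\Lambda(y/x_0)\ge0$. Its derivative $y/(1-y/x_0)$ is convex on $y<x_0$. The interval $[U_{j+1}+\frac12,U_j+\frac12]$ has length $1-U_j/z$ and midpoint $x_0U_j/z$. By Jensen's inequality,
\[
\Phi(U_j+\tfrac12)-\Phi(U_{j+1}+\tfrac12)\ge(1-U_j/z)\,\Phi'(x_0U_j/z)=x_0U_j/z.
\]
Sum over the indices with $U_j>0$. For $U_0=\lambda-1/2$ this gives
\[
\sum_jW_j\le\frac z{x_0}\Phi(\lambda)=zx_0\Lambda(t)\le\gamma z,
\]
by the first condition in \eqref{eq:cond}. The sum is continuous in $U_0$ and tends to infinity as $U_0\uparrow z$. The claim follows.

Multiply \eqref{eq:cross} by $W_{j-1}/p_0$ and sum over $j\ge1$. Since $W_{j-1}/p_0-W_j\le1$, $G_0=0$, and $\sum_jW_j/p_0=\gamma/q_0$, we obtain
\begin{align}
\sum_{j\ge1}G_j+\frac{\gamma r}{q_0}\ge\sum_{j\ge0}\pi_jW_j.\label{eq:dual}
\end{align}

\emph{Step 3: Comparison with a linear sequence.} Let $\ell_j=\lambda-1/2-vj$ and $c=(1-v)/(2\lambda)$. Note that $v=\lambda^2/(2\gamma x_0)$ and $0\le c\le1-v$. By convexity,
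\[
\sum_{j\ge0}\ell_j^+\le\int_{-1/2}^\infty(\lambda-\tfrac12-vy)^+dy=\gamma x_0(1-c)^2.
\]
The second condition in \eqref{eq:cond} gives
\[
(1-c)^2=1-c(2-c)\le1-\frac{1-v^2}{2\lambda}\le1-\frac1{2x_0}=\frac z{x_0}.
\]
Thus $\sum_j\ell_j^+\le\sum_jW_j$ by \eqref{eq:mass}.

The sequence $U_j-\ell_j$ is concave and starts at a nonnegative value. So there is $j_0\in\{0,1,\dots,\infty\}$ such that $W_j\ge\ell_j^+$ for $j\le j_0$ and $W_j\le\ell_j^+$ for $j>j_0$. As $\pi$ is nonincreasing, with $\pi_\infty=0$,
\[
\sum_j\pi_j(W_j-\ell_j^+)\ge\pi_{j_0}\sum_j(W_j-\ell_j^+)\ge0.
\]
Therefore $\sum_j\pi_jW_j\ge\lambda-1/2-v\sum_jj\pi_j$. Combining this with \eqref{eq:crosscost}, \eqref{eq:dual} and \eqref{eq:sense} gives
\[
J\ge1+\lambda+(1-v)\sum_jj\pi_j+\kappa\pi_0\ge1+\lambda+\sigma\sqrt{1-v}.
\]

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds, fix $t\in(0,1)$ with $K=\Lambda(t)\le1$, and put $T=-\ln(1-t)=K+t$. Let $\mathcal M_\varepsilon$ consist of the three modes
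\[
(0,0),\qquad(\varepsilon,0),\qquad\big(1,K/(\omega\varepsilon^2)\big).
\]
Consider the policy that senses in every slot, uses the second mode while $a_n<T/\varepsilon$, and uses the third mode otherwise. As $\varepsilon\to0$, the time between deliveries, multiplied by $\varepsilon$, stays bounded and converges in law to $\min\{\xi,T\}$. Here $\xi$ is exponential with mean one. The sensing cost $\kappa$ per slot is $o(1/\varepsilon)$. By the renewal reward theorem,
\begin{align}
\limsup_{\varepsilon\to0}\varepsilon J^*\le\frac{1-e^{-T}(1+T)+Ke^{-T}}{1-e^{-T}}=t.\label{eq:adapt}
\end{align}

On the other hand, \eqref{eq:cost} and $0\le F\le1/q$ show that every two-thresholds policy has cost
\[
J\ge\frac1q+\frac{\thr^2+2k}{2(\thr+F)}\ge\frac1q-F+\sqrt{2k+F^2}\ge\sqrt{2k+q^{-2}}.
\]
Each mode in the convex hull of $\mathcal M_\varepsilon$ has $\omega E\ge K(q-\varepsilon)^+/\varepsilon^2$. With $y=\varepsilon/q$, this convex menu therefore satisfies
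\[
(\varepsilon J_2)^2\ge\min_{y\ge0}\big[2K(1-y)^++y^2\big]=K(2-K).
\]
By \eqref{eq:adapt}, its ratio $J_2/J^*$ is asymptotically at least $\sqrt{K(2-K)}/t$. Maximizing over $t$ gives $\rho$. For $\mathcal M_\varepsilon$ itself, $\varepsilon J_2\ge\min\{1,\sqrt{2K}\}$, and the choice $t=t_1$ gives $\rho_1$.

\subsection{Proof of Lemma~\ref{lem:first}}\label{app:first}
First let the family of protocols be finite, and take $\hat J=J_{\mathrm{st}}$. Describe a static policy by the mean numbers $\nu_P\ge0$ of runs of each protocol $P$ per delivery. Write $\nu(f)=\sum_P\nu_P\EE_Pf$. The possible vectors $\nu$ are those with $\nu(I)=1$. Put $\mu=\nu(X)$.

A cycle starts at a delivery, with an age $Y$ of mean $\nu(IX)$. It consists of a sleep time $S=(\thr-Y)^+$ and an independent busy time $Z$ of mean $\mu$. Each failed run is followed by a fresh copy of $Z$, so
\begin{align}
\EE Z^2=\nu(X^2)+2\mu\,\nu((1-I)X).
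\end{align}
The age accumulated in the cycle is $Y(S+Z)+(S+Z)^2/2$. Hence the mean cycle cost, less $\hat J$ times the mean cycle length, is
\[
\nu(\omega E+X^2/2)+\mu^2-\hat J\mu+\EE\big[S(Y+\mu-\hat J)+S^2/2\big].
\]
This is minimized by $\thr=(\hat J-\mu)^+$, with minimum
\[
\Psi(\nu)=\nu(\omega E+X^2/2)+\mu^2-\hat J\mu-\tfrac12\nu\big(I\,[(\hat J-\mu-X)^+]^2\big).
\]
By the definition of $J_{\mathrm{st}}$, $\Psi\ge0$. Also $\Psi\ge\mu^2-\hat J\mu-\hat J^2/2$, and the vectors $\nu$ with bounded $\mu$ form a compact set. So $\Psi$ attains its minimum at some $\nu^*$. This minimum is zero. Otherwise, by continuity, it would stay positive for a slightly larger $\hat J$, which would then be a lower bound on all static costs.

From now on $\mu=\nu^*(X)$. Put
\[
\theta=\hat J-\mu,\qquad w=\nu^*\big(I(\theta-X)^+\big),\qquad\gamma=\mu+w-\theta.
\]
If $\theta\le0$, then $\Psi(\nu^*)>0$. Thus $\theta>0$. We have $0\le w\le\theta$ and $w\ge\theta-\nu^*(IX)\ge\theta-\mu$. These give $\gamma\ge0$ and $\hat J-\theta\le\theta+\gamma\le\hat J$.

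For a protocol $P$, let $\mathbf e_P$ be the corresponding unit vector. The vector $(1-\varepsilon\EE_PI)\nu^*+\varepsilon\mathbf e_P$ is feasible for small $\varepsilon\ge0$. The derivative of $\Psi$ in this direction is
\[
\EE_P\varphi-\nu^*(\varphi)\,\EE_PI,\qquad\text{where }\varphi=\omega E+X^2/2+\gamma X-\tfrac12I\,[(\theta-X)^+]^2.
\]
It is nonnegative, and $\Psi(\nu^*)=0$ gives $\nu^*(\varphi)=\mu(\theta+\gamma)$. Since $\frac12[(\theta-y)^+]^2=\theta^2/2-\psi(y)$, this is \eqref{eq:first}.

For an infinite family, fix a protocol with $\EE I>0$, and let $J^0$ be its best static cost. The triples $(\hat J,\theta,\gamma)$ that obey the stated constraints and $J_{\mathrm{st}}\le\hat J\le J^0$ form a compact set. For each protocol, \eqref{eq:first} defines a closed subset. Any finitely many of these subsets intersect, by the finite case applied with the fixed protocol included. Hence they all intersect.

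\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
We may assume $J_{\mathrm{st}}>0$. Take the parameters of Lemma~\ref{lem:first}. Dividing time by $\hat J$ and energy by $\hat J^2$, we may assume $\hat J=1$. We must show that $J^*\ge2/3$.

\emph{Step 1: Three inequalities.} Put
\[
a=\theta+\gamma,\qquad\eta=\sqrt{2H},\qquad L=1+\frac{6\gamma}5,\qquad\alpha=\frac{2H}L.
\]
The constraints of Lemma~\ref{lem:first} give $0\le\gamma\le1$ and $(1+\gamma)/2\le a\le1$. Therefore
\[
2H=1+\gamma^2-(1-a)^2\ge Q:=\frac{3+2\gamma+3\gamma^2}4.
\]
We have
\[
Q-\Big(\frac56+\frac\gamma2\Big)^2=\frac{(1-3\gamma)^2}{18},\qquad Q-L\Big(\frac23+\frac{2\gamma}{15}\Big)=\frac1{12}-\frac{13\gamma}{30}+\frac{59\gamma^2}{100}.
\]
The last quadratic has negative discriminant. Thus
\begin{align}
\eta\ge\frac56+\frac\gamma2,\qquad\alpha\ge\frac23+\frac{2\gamma}{15}.\label{eq:etaalpha}
\end{align}
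For $d\in[0,1]$, let $M(d)=L(1-d)-\gamma(1-d^2)-2/3$. We claim that
\begin{align}
M(d)+\alpha d&\ge0,\label{eq:c1}\\
M(d)+\eta d^2&\ge0,\label{eq:c2}\\
M(d)+\alpha-\theta(1-d^2)&\ge0.\label{eq:c3}
\end{align}

By \eqref{eq:etaalpha}, the left side of \eqref{eq:c1} is at least $(1-d)/3+\gamma(d^2-16d/15+1/5)$. This is affine in $\gamma$ and nonnegative at $\gamma=0$. At $\gamma=1$ it equals $d^2-7d/5+8/15>0$.

The left side of \eqref{eq:c2} is $(\gamma+\eta)d^2-Ld+1/3+\gamma/5$. It has no real root, because
\[
4(\gamma+\eta)\Big(\frac13+\frac\gamma5\Big)-L^2\ge\frac19+\frac{4\gamma}{15}-\frac{6\gamma^2}{25}>0.
\]

The left side of \eqref{eq:c3} is $L(1-d)-a(1-d^2)+\alpha-2/3$. For fixed $\gamma$ and $d$ it is concave in $a$, so it suffices to check the two endpoints. At $a=(1+\gamma)/2$ it is nonnegative, as $2a\le L$ and $\alpha\ge2/3$. At $a=1$ it is at least $(1+\gamma^2)/L-(2-L)^2/4-2/3$. Multiplied by $L$, and with $y=6\gamma/5\le6/5$, this becomes
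\[
\frac1{12}-\frac{5y}{12}+\frac{17y^2}{18}-\frac{y^3}4\ge\frac{1-5y+7y^2}{12}>0.
\]

\emph{Step 2: A potential function.} For an age $A\ge0$, define
\[
d=(1-A/L)^+,\qquad\beta=1-d^2,\qquad h(A)=H\beta.
\]
Then $0\le h\le H$, $h'(A)=\alpha d$, and $A-2/3-\beta\gamma\ge M(d)$. Define the \emph{surplus} of a period as its cost, minus $2/3$ times its length, plus the change in $h$. We show that every period has nonnegative conditional mean surplus.

During sleep, the surplus grows at rate $A-2/3+h'(A)\ge M(d)+\alpha d\ge0$.

Consider a run started at age $A$. Since $\EE E\ge0$ and $0\le\beta\le1$, the weighted mean energy is at least $\beta$ times the right side of \eqref{eq:first}. Using $h(A)=\beta H$, the mean surplus is at least $\EE f_I(X)$, where
\begin{align*}
f_0(y)&=M(d)y+d^2y^2/2+h(A+y)-h(A),\\
f_1(y)&=M(d)y+d^2y^2/2+h(y)-\beta\psi(y).
\end{align*}
For $y\ge Ld$ we have $h(A+y)-h(A)=Hd^2$. For $y\ge L$ we have $h(y)-\beta\psi(y)\ge Hd^2$, because $\psi\le\theta^2/2\le H$. On these respective ranges, $f_0$ and $f_1$ are therefore at least
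\[
M(d)y+d^2(y^2/2+H)\ge\big(M(d)+\eta d^2\big)y\ge0,
\]
by \eqref{eq:c2}.

On $[0,Ld]$ the derivative $f_0'$ is affine, and on $[0,L]$ the derivative $f_1'$ is concave. Hence $f_I(y)/y=\int_0^1f_I'(sy)\,ds$ is concave on the corresponding interval. We have just shown that it is nonnegative at the right endpoint. Its limit at zero is nonnegative by \eqref{eq:c1} for $I=0$ and by \eqref{eq:c3} for $I=1$. So $f_0,f_1\ge0$ everywhere.

Summing over the first $n$ sleeps and runs shows that the mean cost up to $T_n$ is at least $\frac23\EE T_n-H$. Hence $J^*\ge\frac23\hat J\ge\frac23J_{\mathrm{st}}$.

\emph{Step 3: The example.} Fix a small $\delta>0$. For $\ell\in\{\delta,1\}$, let $P_\ell$ be a protocol that uses no energy. It succeeds at once with probability $(\ell+\ell^2)/(5/4+\ell+\ell^2)$, and otherwise fails after time $\ell$. A third protocol always succeeds, lasts for time $\delta$, and has $\omega E=5/8$. All three satisfy
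\[
2\omega\EE E+\EE[(1-I)(X+X^2)]=\tfrac54\EE I.
\]
For a static policy, put $C=\nu(\omega E)$ and $F_j=\nu((1-I)X^j)$ for $j=1,2$. Then $2C+F_1+F_2=5/4$.

Let $V$ be the time between the sampling instants of consecutive delivered packets. It is the sum of $\max\{Y,\thr\}$ and the independent time spent on failed runs, and the latter has variance $F_2+F_1^2$. By the renewal reward theorem, the static cost is
\[
\EE Y+\frac{C+\EE V^2/2}{\EE V}\ge\sqrt{2C+\operatorname{Var}V}\ge\sqrt{1+(F_1-\tfrac12)^2}\ge1.
\]

An adaptive policy can run $P_\delta$ until the AoIR reaches $0.7$, then run $P_1$ once, and use the third protocol if that fails. It restarts this sequence after every delivery. As $\delta\to0$, the first stage succeeds at rate $4/5$, so the second stage is reached with probability $s=e^{-0.56}$. That stage fails with probability $5/13$. The cost therefore tends to
\[
\frac{\frac{25}{16}(1-1.56s)+\frac5{13}s\,(1.2+\frac58)}{\frac54(1-s)+\frac5{13}s}<0.756<\frac1{1.32}.
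\]
Thus $J_{\mathrm{st}}>1.32\,J^*$ for all sufficiently small $\delta$.

\end{document}
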